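# PF-MT OVER LONG HORIZONS: TWO DIFFERENT LIMITS AND AN EXPONENTIAL PARTICLE THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The particle filter with mode tracker (PF-MT) samples a few "effective" states and moves each particle's residual state to its conditional posterior mode. We ask what it computes over the $1/\Delta$ steps that a residual random walk of variance $\Delta$ needs in order to move, and how the answer depends on the number of particles, $N$. We assume a strongly mixing effective state, multinomial resampling, and a log-likelihood with bounded oscillation in the effective state and bounded derivatives in the residual.

Up to time $\tau/\Delta$, all particles stay within expected distance $O((\Delta\log N)^{1/4}+N^{-1/4})$ of a gradient flow of the Kullback-Leibler rate. In general this flow is not the $N=\infty$ limit of PF-MT. For small $\tau$ we identify that limit and show that its mean squared error is lower by $\frac23\mathrm{tr}(I_{mis}I_{obs})\tau^3+O(\tau^{7/2})$, where $I_{mis}$ and $I_{obs}$ are the missing and observed information rates. If the trace is positive, then as $\Delta\to0$ no $N$ between a constant and $e^{c/\Delta}$ attains the $N=\infty$ error, while $N\ge e^{C/\Delta}$ does.

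**Index Terms:** particle filter, mode tracking, genealogy, missing information, mean field limit.

## 1. INTRODUCTION

A particle filter (PF) estimates a hidden Markov state from noisy observations by sampling, weighting and resampling. For large state spaces, Vaswani [1, 2] proposed sampling only a small effective part of the state. In the resulting algorithm, PF-MT, the remaining residual part is set to its conditional posterior mode. The justification [1, Theorem 2] concerns one time step: as the residual variance $\Delta$ tends to zero, a sample and the mode become indistinguishable.

The residual needs about $1/\Delta$ steps to change appreciably, and over that horizon a second mechanism is at work. Particles with different effective histories acquire different residuals, and resampling favours the better ones. So PF-MT selects among residuals even though it never samples them. *How much does this selection contribute, and how many particles does it need?*

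We answer this for the strongly mixing, smooth models of Assumption 1. Selection contributes nothing in the limit when $N\to\infty$ and $\log N=o(1/\Delta)$ (Theorem 1). With exponentially many particles it adds a costate to the limiting equation, which we derive for horizons $\tau/\Delta$ with $\tau$ small (Theorem 2). Under a nondegeneracy condition this strictly lowers the error (Theorem 3). Letting $N\to\infty$ first, as is usual in PF analysis, then describes an accuracy that polynomially growing $N$ does not reach.

Time-uniform PF bounds [3, 4] need a filter that forgets at a fixed rate, which fails here as $\Delta\to0$. The closest analyses of PFs with likelihood-increasing deterministic moves concern nudging [5, 6], including the recent time-uniform perturbation bounds of [7]. They treat a fixed underlying model, whereas our residual dynamics degenerate together with the step size. Known exponential lower bounds on $N$ come from weight collapse in high dimension [8]. Here the dimension is fixed and the effective particle size is always proportional to $N$.

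With no effective state, PF-MT is an implicit score-driven filter [9], and its limit is classical stochastic approximation [10]. Particle estimates of scores along ancestral lines are discussed in [11]. We need to control every such line at once, while the weights differ from line to line.

Two ideas come from population genetics: finite populations adapt much more slowly than infinite ones [12, 13], and Hamilton-Jacobi limits arise when mutation steps have size $1/\log N$ [14]. In PF-MT, the step and the weight are both functions of one hidden Markov state and of the data, so we give direct proofs.

**Organization:** Sec. 2 sets up the model. Secs. 3 and 4 treat subexponential and exponential $N$. An example and discussion are in Sec. 5.

## 2. THE MODEL AND ITS INFORMATION RATES

The effective state $s_t$ is a stationary Markov chain with invariant law $q$ and transition density $k(s,s')$ with respect to $q$. We write $kf(s)=\int k(s,s')f(s')q(ds')$.

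The residual is $r_t=W(\Delta t)$, where $W$ is an independent standard Brownian motion in $\mathbb R^d$. Thus residual velocities are independent over time, with $\Sigma_r=\Delta I$.

Given the states, the $Y_t$ are independent, with observation likelihood (OL) $e^{\ell(y,s_t,r_t)}$. Put $\ell_t(s,r)=\ell(Y_t,s,r)$. Derivatives of $\ell_t$ are taken in $r$.

**Assumption 1** *There is $\kappa\ge1$ such that $\kappa^{-1}\le k\le\kappa$, $|\ell(y,s,r)-\ell(y,s',r)|\le\kappa$, and the derivatives of $\ell$ in $r$ of orders one to four have norm at most $\kappa$. Also, $\Delta\le1/(2\kappa)$.*

The OL may be multimodal, but the maximizer in Algorithm 1 is unique by strict concavity.

---

**Algorithm 1 PF-MT [1], with multinomial resampling.** Start from independent $s_0^i\sim q$, with $r_0^i=0$ and $w_0^i=1$. At time $t$, independently for $j=1,\dots,N$:

1. *Resample:* choose a parent $i$ with probability proportional to $w_{t-1}^i$.
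2. *Importance Sample:* draw $s_t^j\sim k(s_{t-1}^i,\cdot)\,q$.
3. *Mode Track:* let $r_t^j$ maximize $\ell_t(s_t^j,r)-|r-r_{t-1}^i|^2/(2\Delta)$.
4. *Weight:* let $\log w_t^j$ be the maximum value.

The estimate is $\hat r_t=\sum_jw_t^jr_t^j/\sum_jw_t^j$.

---

Constants $C$ and $O(\cdot)$ terms depend only on $\kappa$, $d$ and an upper bound on $\tau$. The first-order condition in step 3 gives

$$r_t^j-r_{t-1}^i=\Delta\nabla\ell_t(s_t^j,r_t^j),\qquad \log w_t^j=\ell_t(s_t^j,r_t^j)+O(\Delta).\tag{1}$$

Hence $|r_t^j|\le\kappa\tau$ for $t\le\tau/\Delta$, and the ratio of any two weights at such a time is bounded.

### 2.1. Averaging

Call a law on $(s_1,\dots,s_T)$ a *tilted chain* if its density with respect to $q^{\otimes T}$ is proportional to $\prod_te^{\phi_t(s_t,s_{t+1})}$, where each $\phi_t$ has oscillation $O(1)$. Such a law is Markov, with transition densities bounded above and below. So there is $\rho<1$ such that:

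- **(F1)** For bounded $f$ and $u\ge t$, the function $\mathbb E[f(s_u)\mid s_t]$ has oscillation $O(\rho^{u-t})$.
- **(F2)** A joint cumulant of two or three bounded functions $f_t(s_t,s_{t+1})$ decays geometrically in the range of their time indices.

Fact (F1) is Doeblin's bound. For (F2), write the cumulant as a covariance across the largest time gap.

For $|p|\le1$, integrate over the prior of $s_{1:T}$ to define

$$\Lambda_T(r,p)=\log\mathbb E\exp\sum_{t=1}^T\big[\ell_t(s_t,r)+p\cdot\nabla\ell_t(s_t,r)\big].$$

Then $\Lambda_T(r,0)$ is the log-likelihood of a frozen residual $r$, and $\nabla_p\Lambda_T(r,0)=\nabla_r\Lambda_T(r,0)$. Let $\mathbb E_x$ average over observations generated with the residual frozen at $x$.

**Lemma 1 (Averaging)** *For every observation sequence, the derivatives of $\Lambda_T$ of orders one to three are $O(T)$. The limit*

$$H(x,r,p)=\lim_{T\to\infty}T^{-1}\mathbb E_x[\Lambda_T(r,p)-\Lambda_T(x,0)]$$

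*exists. Its first and second derivatives in $(r,p)$ are bounded and Lipschitz in $(x,r,p)$. If the observations are generated with residuals $x_1,\dots,x_T$, then*

$$\mathbb E\big|T^{-1}\nabla\Lambda_T(r,p)-\nabla_{r,p}H(x,r,p)\big|\le C\big(T^{-1/2}+\max_t|x_t-x|\big).\tag{2}$$

*Proof:* Derivatives of $\Lambda_T$ are sums of cumulants under a tilted chain, so (F2) gives the first claim.

Let $F_T$ be a first or second derivative. Change one observation, or replace one factor $k$ by $1$, by interpolating the corresponding log-potential linearly. The derivative of $F_T$ along this interpolation is a sum of cumulants with one time index fixed, hence $O(1)$. Thus $F_T$ has bounded differences in the observations, and it is additive over consecutive blocks up to $O(1)$.

Almost additivity gives $\mathbb E_xF_T=TF+O(1)$ for some $F=F(x,r,p)$. Two copies of $(s_t,Y_t)$ can be coupled to disagree at $O(1)$ times in expectation. So the Doob martingale of $F_T$ has bounded increments, and $\mathrm{Var}\,F_T=O(T)$.

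The observation law is Lipschitz in the residual in total variation, because $|\nabla\ell|\le\kappa$. By coupling, replacing the $x_t$ by $x$ changes $F_T$ by at most $C\sum_t|x_t-x|$ in expectation. This gives (2) and the Lipschitz property in $x$. Integrating the gradient from $(x,0)$ gives $H$. ∎

The function $D(x,r)=-H(x,r,0)$ is the Kullback-Leibler rate. It is nonnegative and vanishes at $r=x$. At $p=0$ we have $\nabla_pH=\nabla_rH=-\nabla_rD$. The observed and missing information rates (cf. [15]) are

$$I_{obs}=\nabla_r^2D(0,0),\qquad I_{mis}=\nabla_p^2H(0,0,0)=\lim_T\frac1T\,\mathbb E_0\mathrm{Cov}\Big(\sum_{t\le T}\nabla\ell_t(s_t,0)\,\Big|\,Y_{1:T}\Big).$$

## 3. PF-MT WITH SUBEXPONENTIALLY MANY PARTICLES

**Theorem 1 (Gradient flow)** *Let $R$ solve $\dot R(\sigma)=-\nabla_rD(W(\sigma),R(\sigma))$, $R(0)=0$. Under Assumption 1, for every $\tau>0$ and $N\ge2$,*

$$\mathbb E\max_{t\le\tau/\Delta}\max_i|r_t^i-R(\Delta t)|\le C\eta,\qquad \eta\triangleq(\Delta\log N)^{1/4}+N^{-1/4}.$$

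Both paths are bounded by $\kappa\tau$, so we may assume $\eta\le1$. We cut time into blocks of length $T=\lceil(\log N/\Delta)^{1/2}\rceil$. Then

$$\Delta T,\quad T^{-1}\log N,\quad T^{-1},\quad N^{-1/2}\quad\text{are all }O(\eta^2).\tag{3}$$

### 3.1. Controlling Every Ancestral Line

Suppose the residuals have spread $\delta$. A direct comparison with a PF whose residual is frozen costs a factor $e^{C\delta T}$. That only bounds the effect of selection on the velocity by $\sqrt\delta$, which is too weak for Gronwall's inequality.

We obtain the bound $\delta$ by following each family through a functional that saturates at family size $1/\delta$. The guiding intuition is Haldane's [16]: a family with advantage $\delta$ survives with probability of order $\delta$.

**Lemma 2 (Ancestral lines)** *Relabel a block as $1,\dots,T$, and condition on the observations and on the particles at time 1. Fix $\bar r$ and put $\delta=\eta+\max_a|r_1^a-\bar r|$. For a particle $j$ at time $T$, let $a(j)$ be its ancestor at time 1. Let $S^j$ be the sum of $\nabla\ell_t(s_t,r_1^{a(j)})$, $t\le T$, along its ancestral line. Then*

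$$\mathbb E\max_j\big|S^j-\nabla_r\Lambda_T(r_1^{a(j)},0)\big|\le CT\delta.$$

*Proof:* The left side is at most $2\kappa T$, so we may assume that $\delta$ is below a small constant. Write $i\in a$ if $i$ descends from $a$. By (1) and (3),

$$\log w_t^i=\ell_t(s_t^i,r_1^a)+O(\delta^2)=\ell_t(s_t^i,\bar r)+O(\delta),\qquad i\in a.\tag{4}$$

*Step 1: the mean weight.* Let $\pi_t^N$ be the empirical law of the $s_t^i$. Let $\Psi_{u,t}$ be the map from time $u$ to time $t$ of the predictive filter with residual frozen at $\bar r$, and put $\pi_t=\Psi_{1,t}\pi_1^N$. Add constants to the $\ell_t$ so that $\pi_t(\bar G_t)=1$, where $\bar G_t=e^{\ell_t(\cdot,\bar r)}$. This changes neither the algorithm nor the claim. We show that $\bar w_t=N^{-1}\sum_iw_t^i$ satisfies

$$|\log\bar w_t|\le C\delta+\zeta_t,\qquad 0\le\zeta_t\le C,\qquad\mathbb E\zeta_t\le CN^{-1/2},\tag{5}$$

for an adapted process $\zeta_t$.

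We use the telescoping argument of [4]. Given the past, the $s_u^j$ are i.i.d. with some law $\nu_u$. By (4), $\nu_u$ is within $O(\delta)$ of $\Psi_{u-1,u}\pi_{u-1}^N$ in total variation. Moreover $(\Psi_{u,t}\nu)(\bar G_t)=\nu(\varphi f)/\nu(\varphi)$, where $\sup\varphi/\inf\varphi\le C$ and, by (F1), $f$ has oscillation $O(\rho^{t-u})$. Therefore

$$\pi_t^N(\bar G_t)-1=\sum_{u=2}^t(\Psi_{u,t}\pi_u^N-\Psi_{u,t}\nu_u)(\bar G_t)+O(\delta).$$

The $u$th term is $O(\rho^{t-u})$, and its expected modulus is $O(\rho^{t-u}N^{-1/2})$. Taking $\zeta_t$ to be a constant times the modulus of the sum proves (5).

*Step 2: backward functions.* Fix $a$, put $r=r_1^a$, and fix $|\theta|\le\delta$. Let $G_t^\theta=\exp(\ell_t(\cdot,r)+\theta\cdot\nabla\ell_t(\cdot,r))$. Define functions $h_t^\theta$ and numbers $\lambda_t^\theta$ by

$$h_T^\theta\propto G_T^\theta,\qquad G_{t-1}^\theta\,kh_t^\theta=\lambda_t^\theta h_{t-1}^\theta,\qquad\pi_t(h_t^\theta)=1.$$

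We drop the superscript when $\theta=0$. The $h_t^\theta$ are bounded above and below. Integrating the recursion against $\pi_{t-1}$ gives $\lambda_t^\theta=e^{O(\delta)}$.

The $\theta$-gradient of $\log(h_t^\theta(s)/h_t^\theta(s'))$ is the difference between expectations of $\sum_{u\ge t}\nabla\ell_u$ under one tilted chain started at $s$ and at $s'$. It is $O(1)$ by (F1), so $h_t^\theta=h_te^{O(\delta)}$.

Also $\sum_{t=2}^T\log\lambda_t^\theta=\Lambda_T(r,\theta)+O(1)$. Lemma 1 then gives

$$\sum_{t=2}^T\log(\lambda_t^\theta/\lambda_t)=\theta\cdot\nabla_r\Lambda_T(r,0)+O(1+T\delta^2).\tag{6}$$

Let $\tilde k_tf=k(h_tf)/kh_t$. Fix a state $s_*$ and define

$$v_t=(\tilde k_2\cdots\tilde k_th_t)(s_*),\qquad\chi_{t-1}=\sum_{u=t}^T(\tilde k_t\cdots\tilde k_uh_u-v_u),\qquad\chi_T=0.$$

Then $C^{-1}\le v_t\le C$, $|\chi_t|\le C$ by (F1), and

$$\tilde k_t(h_t+\chi_t)=\chi_{t-1}+v_t.\tag{7}$$

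*Step 3: a supermartingale.* Put $U_t^z=zh_te^{-z\chi_t/2}$ and $V_t^z=h_t^\theta e^{-z\chi_t}$. Let $f_t^i=\exp(\theta\cdot\sum_{u<t}\nabla\ell_u(s_u,r))$, summed along the line of particle $i$. Define

$$\Phi_t=\int_0^{z_*}\sum_{i\in a}f_t^iV_t^z(s_t^i)\,\exp\Big(-\sum_{j\in a}U_t^z(s_t^j)\Big)dz,\qquad z_*=C_1\delta.$$

To choose $C_1$, let $A_t=\lambda_t/\bar w_{t-1}$. By (5), $|\log A_t|\le C_2\delta+\zeta_{t-1}$ for a constant $C_2$. Take $C_1\ge1$ with $C_1v_t/2\ge C_2$ for all $t$. With $\xi=\delta^2+\zeta_{t-1}$, we claim that

$$\mathbb E[\Phi_t\mid\text{past}]\le(\lambda_t^\theta/\lambda_t)\,e^{C\xi}\,\Phi_{t-1}.\tag{8}$$

The $N$ new particles are conditionally i.i.d. So the left side equals $\int_0^{z_*}\alpha(z)(1-\beta(z)/N)^{N-1}dz$, where

$$\alpha(z)=\sum_{i\in a}\frac{w_{t-1}^i}{\bar w_{t-1}}f_{t-1}^ie^{\theta\cdot\nabla\ell_{t-1}(s_{t-1}^i,r)}\,k\big(V_t^ze^{-U_t^z}\big)(s_{t-1}^i),$$

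$$\beta(z)=\sum_{i\in a}\frac{w_{t-1}^i}{\bar w_{t-1}}\,k\big(1-e^{-U_t^z}\big)(s_{t-1}^i).$$

Expand in $z=O(\delta)$, and use (7) together with $h_t^\theta=h_te^{O(\delta)}$:

$$k(1-e^{-U_t^z})=z\,(kh_t)\,e^{-z(\chi_{t-1}+v_t)/2+O(\delta^2)},$$

$$k(V_t^ze^{-U_t^z})=(kh_t^\theta)\,e^{-z(\chi_{t-1}+v_t)+O(\delta^2)}.$$

Set $\tilde z=A_tze^{-zv_t/2}$. Then $\tilde z-z=O(\xi)$ and $d\tilde z/dz=A_te^{-zv_t+O(\delta^2)}$. By (4) and the recursion for $h_t^\theta$,

$$\beta(z)=e^{O(\xi)}\sum_{i\in a}U_{t-1}^{\tilde z}(s_{t-1}^i),\qquad\alpha(z)=e^{O(\xi)}\frac{\lambda_t^\theta}{\lambda_t}\frac{d\tilde z}{dz}\sum_{i\in a}f_{t-1}^iV_{t-1}^{\tilde z}(s_{t-1}^i).$$

The choice of $C_1$ ensures $\tilde z\le z_*e^{\zeta_{t-1}}$. Also $(1-\beta/N)^{N-1}\le e^{-(1-1/N)\beta}$ and $1/N\le\delta^2$. So, for some constant $C_3\ge1$, the left side of (8) is at most

$$\frac{\lambda_t^\theta}{\lambda_t}e^{C_3\xi}\int_0^{z_*e^{\zeta_{t-1}}}\sum_{i\in a}f_{t-1}^iV_{t-1}^{\tilde z}(s_{t-1}^i)\exp\Big(-e^{-C_3\xi}\sum_{j\in a}U_{t-1}^{\tilde z}(s_{t-1}^j)\Big)d\tilde z.$$

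Substitute $\tilde z=\gamma z'$ with $\gamma=e^{2C_3\xi}$, so that $z'\le z_*$. For small $\delta$ we have $\tilde z|\chi_{t-1}|\le1$. Since $\tilde z-z'\le\tilde z\log\gamma$, it follows that $U_{t-1}^{\tilde z}\ge\gamma^{1/2}U_{t-1}^{z'}$ and $V_{t-1}^{\tilde z}\le\gamma V_{t-1}^{z'}$. This proves (8).

*Step 4: all families together.* Since $\Phi_1\le C$, inequality (8) shows that

$$M^{a,\theta}=\Phi_T\prod_{t=2}^T(\lambda_t/\lambda_t^\theta)\,e^{-C(\delta^2+\zeta_{t-1})}$$

has expectation at most $C$. If $j\in a$ at time $T$, then

$$\Phi_T\ge C^{-1}e^{\theta\cdot S^j}\int_0^{z_*}e^{-CNz}dz\ge e^{\theta\cdot S^j}/(C'N),$$

because $z_*\ge1/N$.

Let $M$ be one plus the sum of $M^{a,\theta}$ over all $a$ and over the $2d$ coordinate vectors $\theta$ of length $\delta$. By (6),

$$\delta\max_j\big|S^j-\nabla_r\Lambda_T(r_1^{a(j)},0)\big|\le C\Big(\log M+\log N+T\delta^2+\sum_t\zeta_t\Big).$$

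Jensen's inequality gives $\mathbb E\log M\le C\log N$. By (3) and (5), the right side has expectation $O(T\delta^2)$. ∎

### 3.2. Proof of Theorem 1

Block $b$ consists of the times $bT+1,\dots,(b+1)T$. Put $R_b=R(\Delta bT)$ and $e_b=\max_a|r_{bT+1}^a-R_b|$, so that $e_0\le\kappa\Delta$. We compare displacements over one block.

By (1), the displacement along an ancestral line, from the start of this block to the start of the next, is $\Delta S^j+O(\Delta+\Delta^2T^2)$. By (3), this equals $\Delta S^j+O(\Delta T\eta)$. We now make four replacements:

1. Lemma 2, with $\bar r=R_b$, replaces $S^j$ by $\nabla_r\Lambda_T(r_{bT+1}^{a(j)},0)$. The expected maximal error is at most $CT(\mathbb Ee_b+\eta)$.
2. Lemma 1 replaces $r_{bT+1}^{a(j)}$ by $R_b$, with error at most $CTe_b$.
3. Given $W$, the point $R_b$ is fixed. So (2) replaces $\nabla_r\Lambda_T(R_b,0)$ by $-T\nabla_rD(W(\Delta bT),R_b)$. The expected error is at most $CT(T^{-1/2}+\sqrt{\Delta T})=O(T\eta)$.
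4. The last vector equals $(R_{b+1}-R_b)/\Delta$ up to expected error $O(T\eta)$, since $\nabla_rD$ is Lipschitz.

Hence $e_{b+1}\le e_b+Z_b$, where $Z_b\ge0$ and $\mathbb EZ_b\le C\Delta T(\mathbb Ee_b+\eta)$. Summing over $b$ and applying Gronwall's inequality gives $\mathbb E\max_be_b\le C\eta$. Within a block, all paths move by $O(\Delta T)=O(\eta^2)$. ∎

## 4. PF-MT WITH EXPONENTIALLY MANY PARTICLES

Fix $\tau$ and let $n=\lfloor\tau/\Delta\rfloor$. Given the observations, a path $s_{1:n}$ determines its mode tracked residuals, which we denote $m_t$, and its weights $w_t$. For fixed $\Delta$, as $N\to\infty$, PF-MT converges to the law $\mu$ whose density with respect to the prior is proportional to $\prod_{t\le n}w_t$. We call this the case $N=\infty$, with estimate $\hat r_n=\mu(m_n)$.

If weight ratios are at most $A$, the weighted particle average of a function $f$ differs from $\mu(f)$ in $L^1$ by at most

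$$2nA^nN^{-1/2}\|f\|_\infty.\tag{9}$$

This standard bound (cf. [3, Ch. 7]) follows from the telescoping in Step 1, using $\sup\varphi/\inf\varphi\le A^n$.

**Theorem 2 (Mean field limit)** *Under Assumption 1, there are $\tau_0,C_0>0$ such that the following holds for $0<\tau\le\tau_0$. The problem*

$$\dot R^*=\nabla_pH(W,R^*,P),\qquad\dot P=-\nabla_rH(W,R^*,P),\qquad R^*(0)=0,\quad P(\tau)=0\tag{10}$$

*has a unique solution on $[0,\tau]$ with $|P|\le1$. If $\Delta\to0$ with $e^{C_0\tau/\Delta}\le N\le\infty$, then $\mathbb E|\hat r_n-R^*(\tau)|\to0$.*

Setting $P=0$ in the first equation gives the flow of Theorem 1. The costate $P$ is the contribution of selection.

*Proof:* By Lemma 1, the integral form of (10) is a contraction for small $\tau$, and its solution is Lipschitz in time. By (9) and boundedness, it suffices to show that $\mu(|m_n-R^*(\tau)|)\to0$ in probability. Below, $C$ does not depend on $\tau\le1$.

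*Step 1: block variables.* Now use $B=\lfloor n/T\rfloor$ blocks of length $T=\lceil\Delta^{-1/2}\rceil$. The leftover steps change log-weights by $O(T)=o(n)$ and positions by $o(1)$. We absorb them in the error terms.

Let $R_b^*,P_b$ be the solution at time $\Delta bT$. Let $u_b$ and $J_b$ be the averages over block $b$ of $\nabla\ell_t(s_t,R_b^*)$ and $\nabla^2\ell_t(s_t,R_b^*)$. Define

$$\alpha_b=u_b-\frac{R_{b+1}^*-R_b^*}{\Delta T},\qquad\beta_b=u_b+J_bP_b+\frac{P_{b+1}-P_b}{\Delta T},$$

and $\mathcal E=B^{-1}\sum_b(|\alpha_b|^2+|\beta_b|^2)$. These quantities are bounded. The deviation $x_b=m_{bT}-R_b^*$ satisfies $x_0=0$ and, by (1),

$$\frac{x_{b+1}-x_b}{\Delta T}=\alpha_b+J_bx_b+O(|x_b|^2+\Delta T).\tag{11}$$

Since $x_b$ is bounded, the Gronwall and Cauchy-Schwarz inequalities give

$$\max_b|x_b|\le C(\tau\sqrt{\mathcal E}+\Delta T).\tag{12}$$

*Step 2: a change of measure.* Let $Q$ make the blocks independent, with block $b$ following the tilted chain that defines $\Lambda_T(R_b^*,P_b)$. Cutting the links between blocks changes log-densities by $O(B)$. Expanding the log-weights about $R_b^*$ gives

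$$\log\frac{d\mu}{dQ}=\text{const}+T\sum_b\big[u_b\cdot x_b-P_b\cdot u_b+O(|x_b|^2)\big]+o(n),$$

uniformly over paths. Here "const" does not depend on the path.

Eliminate $u_b$ from the term $P_b\cdot u_b$ by (11). Then sum by parts:

$$\sum_bP_{b+1}\cdot(x_{b+1}-x_b)=P_B\cdot x_B-\sum_b(P_{b+1}-P_b)\cdot x_b.$$

Both $P_B$ and $P_{b+1}-P_b$ are $O(\Delta T)$. So we may replace $P_b$ by $P_{b+1}$ in front of $x_{b+1}-x_b$ and drop the boundary term, at total cost $o(n)$. We obtain

$$\log\frac{d\mu}{dQ}=\text{const}+T\sum_b\big[\beta_b\cdot x_b+O(|x_b|^2)\big]+o(n).$$

By (12),

$$\Big|\log\frac{d\mu}{dQ}-\text{const}\Big|\le C\tau n\mathcal E+o(n).\tag{13}$$

*Step 3: concentration.* The $Q$-means of $u_b$ and $u_b+J_bP_b$ are $T^{-1}\nabla_p\Lambda_T$ and $T^{-1}\nabla_r\Lambda_T$, evaluated at $(R_b^*,P_b)$. Condition on $W$ and use (2) and (10). This shows that

$$\bar{\mathcal E}=B^{-1}\sum_b\big(|Q\alpha_b|^2+|Q\beta_b|^2\big)\to0\quad\text{in probability}.$$

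Let $\Gamma_b$ be the vector $T(\alpha_b,\beta_b)$ minus its $Q$-mean. Then $\log Qe^{\theta\cdot\Gamma_b}\le CT|\theta|^2$. This follows from (F2) for $|\theta|\le1$, and from $|\Gamma_b|\le CT$ otherwise. Hence $Qe^{2c|\Gamma_b|^2/T}\le2$ for a constant $c>0$. By independence,

$$Qe^{cBT\mathcal E}\le2^Be^{2cBT\bar{\mathcal E}}.$$

Thus $\log Qe^{cn\mathcal E}=o(n)$ in probability, and $Q\mathcal E\to0$ by Jensen's inequality. Choose $\tau_0$ so that $C\tau_0\le c/2$ in (13). For each $\epsilon>0$,

$$\mu(\mathcal E>\epsilon)\le e^{o(n)}\frac{Q[e^{cn\mathcal E/2};\,\mathcal E>\epsilon]}{Qe^{-cn\mathcal E/2}}\le e^{-c\epsilon n/2+o(n)}\to0$$

in probability. Together with (12), this proves the theorem. ∎

### 4.1. The Two Limits Have Different Errors

Let $\mathrm{MSE}(\Delta,N)=\mathbb E|\hat r_n-r_n|^2$ and $\mathcal T=\mathrm{tr}(I_{mis}I_{obs})$.

**Theorem 3 (Particle threshold)** *Under Assumption 1, as $\tau\to0$,*

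$$\mathbb E|R(\tau)-W(\tau)|^2-\mathbb E|R^*(\tau)-W(\tau)|^2=\tfrac23\mathcal T\tau^3+O(\tau^{7/2}).\tag{14}$$

*If $\mathcal T>0$, then for every sufficiently small $\tau$ there are $c,N_0,\Delta_0>0$ such that*

$$\mathrm{MSE}(\Delta,N)\ge\mathrm{MSE}(\Delta,\infty)+\tfrac13\mathcal T\tau^3\qquad\text{for all }\Delta\le\Delta_0,\ N_0\le N\le e^{c/\Delta}.$$

*For $N\ge e^{C_0\tau/\Delta}$, the difference between the two MSEs tends to zero with $\Delta$.*

*Proof:* Let $\omega=\tau+\sup_{\sigma\le\tau}|W(\sigma)|$. Since $\nabla_{r,p}H(x,x,0)=0$, we have $|\nabla_{r,p}H|\le C(|x-r|+|p|)$. For small $\tau$, it follows that $R$, $R^*$ and $P$ are $O(\tau\omega)$. Gronwall's inequality then gives $R^*-R=O(\tau^2\omega)$.

By Lemma 1,

$$\nabla_rH(x,r,p)=I_{obs}(x-r)+O(|p|+|x|^2+|r|^2),$$

$$\nabla_pH(x,r,p)=-\nabla_rD(x,r)+I_{mis}\,p+O\big(|p|(|x|+|r|+|p|)\big).$$

The first expansion gives $P(\sigma)=I_{obs}\int_\sigma^\tau W+O(\tau\omega^2)$. The second then gives

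$$R^*(\tau)-R(\tau)=I_{mis}I_{obs}\int_0^\tau\sigma W(\sigma)\,d\sigma+O(\tau^2\omega^2).$$

Therefore

$$|R(\tau)-W(\tau)|^2-|R^*(\tau)-W(\tau)|^2=2W(\tau)^TI_{mis}I_{obs}\int_0^\tau\sigma W(\sigma)\,d\sigma+O(\tau^2\omega^3).$$

Now $\mathbb E[W(\sigma)W(\tau)^T]=\sigma I$ and $\mathbb E\omega^3=O(\tau^{3/2})$, which proves (14).

All estimates are bounded by $\kappa\tau$. So the $L^1$ statements of Theorems 1 and 2 carry over to MSEs by Cauchy-Schwarz. In the stated range of $N$ we have $\eta\le c^{1/4}+N_0^{-1/4}$, which can be made as small as needed. ∎

**Remark 1** *The condition $\mathcal T>0$ holds if $I_{obs}$ is positive definite and, with positive probability, $\nabla\ell(Y,s,0)$ is not $q$-a.e. constant in $s$.* To see this, condition on the observations and on the even-time states. The odd-time states are then independent, with densities bounded below. The law of total variance gives $I_{mis}\succeq C^{-1}\mathbb E_0\mathrm{Cov}_{s\sim q}(\nabla\ell(Y,s,0))\ne0$.

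## 5. EXAMPLE AND DISCUSSION

**Example 1** Consider a variant of the sensor network of [1]. The temperature field is $C_t=B_ss_t+B_rr_t$, with $[B_s\ B_r]$ orthonormal. The effective state is a reflected Gaussian random walk on a cube. Each node has two sensors with independent Student-$t$ noise having $\nu>2$ degrees of freedom. The OL is multimodal when two readings at a node are far apart, and Assumption 1 holds for small $\Delta$.

For a frozen residual, $B_r^T$ times the average reading over $T$ steps is unbiased with variance $O(1/T)$. By the Cramér-Rao inequality, $I_{obs}$ is positive definite. If some node has nonzero rows in both $B_s$ and $B_r$, the score depends on $s$, so $\mathcal T>0$ and Theorem 3 applies.

Here $D(x,r)=D_0(r-x)$. In the regime $N\to\infty$, $\Delta\log N\to0$, the tracking error therefore converges to the Langevin diffusion

$$de=-\nabla D_0(e)\,d\sigma-dW.$$

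The Student tails give $D_0(e)=2(\nu+1)\sum_p\log(1+|[B_re]_p|)+O(1)$. So $e^{-2D_0}$ is integrable, and after normalization it is the invariant density of this diffusion. It does not depend on $\Delta$.

By contrast, averaging the last $\Delta^{-1/2}$ readings gives MSE $O(\sqrt\Delta)$, and the exact filter does at least as well. The discussion in [1] anticipates convergence of PF-MT when residual velocities are independent over time. This example shows that such convergence cannot be uniform over horizons of order $1/\Delta$.

Some questions remain open. Assumption 1 excludes Gaussian OLs, the uniform failure model of [1], and random walk velocities. We do not claim that the exponents $1/4$ are sharp. We have not identified the limit for bounded $N$, for general finite values of $\Delta\log N$, or for $N=\infty$ and large $\tau$.

For large $\tau$ there is a natural guess, which we have not proved. If $H$ is replaced by its quadratic approximation and $d=1$, the two limits have steady-state errors $1/(2I_{obs})$ and $1/(2\sqrt{I_{obs}(I_{obs}+I_{mis})})$. This suggests that the gap can be a large factor when most of the information is missing.
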